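\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Av}{Av}

\begin{document}

\title[Uniqueness of Geodesics and Higher-Order Derivatives]{Macroscopic Uniqueness of Geodesics and the Growth of Higher-Order Derivatives in First-Passage Percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider first-passage percolation in any dimension $d\geq2$ with non-constant i.i.d.\ weights bounded away from $0$ and $\infty$. Atoms are allowed. The passage time is measured around a torus, across a cube, or between two points of a coordinate axis. We prove that, with probability at least $1-n^{-\eps}$, any two paths within $n^{\eps}$ of optimal share an edge in every slab of width $n^{1-\eps}$. For two-valued weights on the torus, we deduce that the expected number of pairs of edges with a non-zero second derivative lies between $cn^{3/2}$ and $Cn^{2-\eps}$. The lower bound disproves a conjecture of Mati\'c, Radoi\v ci\'c, and Stefanica. We also obtain polynomial bounds on the small ball probabilities in all three models, and on the influence of a bulk edge on the passage time along an axis.
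\end{abstract}

\maketitle

\section{Introduction}

\subsection{Definition of the model}
Let $d\geq 2$. The edges receive independent weights with a common law. Let $a$ and $b$ be the smallest and largest points of its support. Our only assumption is
\[0<a<b<\infty.\]
The weights are \emph{two-valued} if the support is $\{a,b\}$. A \emph{path} is a self-avoiding walk whose endpoints are prescribed by one of the following models.
\begin{enumerate}
\item[(P)] The graph is $\Z^d$, and paths go from $0$ to $ne_1$.
\item[(C)] The graph is $\{0,\dots,n\}^d$, and paths go from the face $x_1=0$ to the face $x_1=n$.
\item[(T)] The graph is the torus $\Z_n^d$, and paths are loops that wind once in the first direction, as in \cite{BKS}. Precisely, we lift the weights periodically to $\Z\times\Z_n^{d-1}$, and paths go from $(0,y)$ to $(n,y)$, with $y$ arbitrary.
\end{enumerate}
The time $T(\gamma)$ is the sum of the weights along $\gamma$, and $f$ is the minimum of $T(\gamma)$ over all paths. The \emph{excess} of $\gamma$ is $T(\gamma)-f$. A \emph{geodesic} is a path of excess $0$. In the model (P), only edges within distance $3bn/a$ of the origin will matter, so we always regard the edge set $W$ as finite.

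The \emph{level} of a vertex is its first coordinate. The level of an edge is the smaller level of its endpoints. We identify an interval $J$ with the slab of edges whose levels lie in $J$, and write $|J|$ for its width.

\subsection{Definition of environment derivatives}
Let $p$ be the probability that a weight is at most $(a+b)/2$. For every edge $j$, sample $a_j$ from the law conditioned to be at most $(a+b)/2$, and $b_j$ from the law conditioned to be larger. Sample also a bit, which is \emph{low} with probability $p$ and \emph{high} otherwise. All these variables are independent, and together they form the environment $\omega$. The weight of $j$ is $a_j$ or $b_j$ according to its bit. For two-valued weights, $a_j=a$ and $b_j=b$.

The maps $\sigma_j^a$ and $\sigma_j^b$ \emph{lower} and \emph{raise} the edge $j$, that is, they set its bit to low and to high. Following \cite{MRS}, let
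\[\partial_j\varphi=\varphi\circ\sigma_j^b-\varphi\circ\sigma_j^a,\qquad \partial_M=\prod_{j\in M}\partial_j .\]
Let $\hat\varphi(S)$, $S\subseteq W$, be the coefficients of $\varphi$ in the orthonormal Fourier--Walsh basis of the bits, with all $a_j,b_j$ held fixed. Parseval's identity gives
\begin{equation}\label{eq:parseval}
(p(1-p))^{|M|}\,\E\big[\partial_M\varphi\,\overline{\partial_M\psi}\big]=\sum_{S\supseteq M}\E\big[\hat\varphi(S)\overline{\hat\psi(S)}\big].
\end{equation}

\subsection{Uniqueness of the geodesic on large scales}
When the weights have an atom, there can be exponentially many geodesics \cite{Nak}. Our main theorem says that they all follow the same route, and that every other route is polynomially worse. The positive constants $\eps,c,C$ depend only on $d$ and the law of the weights, and may change from one statement to the next.

\begin{theorem}\label{thm:unique}
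There is $\eps>0$ such that the following holds in each of the models (P), (C), (T) for all large $n$. With probability at least $1-n^{-\eps}$, any two paths of excess at most $n^\eps$ share an edge in every slab $J\subseteq[0,n]$ with $|J|\geq n^{1-\eps}$, and their Hausdorff distance is at most $Cn^{1-\eps}$.
\end{theorem}

\subsection{Bounds on the derivatives}
Let $N_k$ be the number of sets $M$ of $k$ edges with $\partial_Mf\neq0$.

\begin{theorem}\label{thm:deriv}
There is $\eps>0$ such that, in each of the three models and for every $k\geq2$,
\begin{equation}\label{eq:upper}
\E N_k\leq C_k\,n^{k-\eps}.
\end{equation}
For two-valued weights on the torus, every $k\ge2$, and all large $n$,
\begin{equation}\label{eq:lower}
c_k\,n^{(k+1)/2}\leq\sum_{|M|=k}\|\partial_Mf\|_2^2\leq C_k\,\E N_k .
\end{equation}
\end{theorem}

Mati\'c, Radoi\v ci\'c, and Stefanica \cite{MRS} proved that $\var(f)\leq C\,\E N_2/\log^2n+C$ for two-valued weights on the torus. Their Conjecture 3 states that the sum in \eqref{eq:lower} is $O(n)$ for $k=2$. Theorem \ref{thm:deriv} shows that this fails in every dimension, by a factor of at least $c\sqrt n$.

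\subsection{Small ball probabilities and influences}
The upper bound on the second derivatives controls the law of $f$ down to the scale of a single edge.

\begin{theorem}\label{thm:ball}
There is $\eps>0$ such that, in each of the three models,
\[\P(|f-x|\leq t)\leq C\,t\,n^{-\eps}\qquad\text{for all }x\in\mathbb R\text{ and }t\geq1.\]
\end{theorem}

In particular, the subpolynomial growth of the variance suggested in \cite{MRS} for $d\geq3$ does not occur. Theorem \ref{thm:unique} also gives a polynomial bound on influences. Such a bound was the missing estimate that led Benjamini, Kalai, and Schramm \cite{BKS} to pose their midpoint problem.

\begin{corollary}\label{cor:mid}
There is $\eps>0$ such that, in the model (P), every edge $j$ with level in $[n/4,3n/4]$ satisfies
\[\P(j\text{ lies on every geodesic})+\P(\partial_jf\neq0)\leq Cn^{-\eps}.\]
\end{corollary}

\subsection{A conjecture about the exponent}
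Our $\eps$ is very small, and the two bounds in Theorem \ref{thm:deriv} do not match. If $f$ fluctuates on the scale $n^\chi$, two macroscopically different routes should be tied with probability about $n^{-\chi}$. This heuristic suggests the following.

\begin{conjecture}
On the torus, $\E N_k=n^{k-\chi+o(1)}$ for every $k\geq2$.
\end{conjecture}

For $k=2$, our bounds $n^{3/2}$ and $n^{2-\eps}$ correspond to $\chi\leq\frac12$ and $\chi>0$.

\subsection{Methods used in proofs and overview of literature}
Suppose that two long disjoint paths are nearly tied with a probability that is not polynomially small. On this event we construct a function with a small range whose gradient follows the geodesic. Its Fourier sets must have nearly linear size. On most scales they are therefore spread evenly between nearby slabs. On the other hand, the position of the geodesic carries only $O(\log n)$ bits of information, hence $O(1)$ bits on a typical scale. We use this to build a test function that tells two nearby slabs apart, which is a contradiction.

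Environment derivatives of higher order were introduced in \cite{MRS} and studied further in \cite{MRS2}. Nakajima \cite{Nak} proved, under a subcriticality assumption, that the union and the intersection of all geodesics have linear expected size. Dembin, Elboim, and Peled \cite{DEP} proved polynomial coalescence and midpoint estimates in the plane, for continuous weights and under an assumption on the limit shape. We deduce Corollary \ref{cor:mid} by the averaging argument used there. The midpoint problem for $d\geq3$ is listed as open in \cite{DEP2}.

Lower bounds on planar fluctuations go back to \cite{NP} and \cite{PP}. Elboim \cite{Elb} proved the planar small ball estimate $C/\sqrt{\log n}$ for absolutely continuous weights. Damron, Houdr\'e, and \"Ozdemir \cite{DHO} obtained polynomial fluctuation bounds on the square and the two-dimensional torus under a curvature assumption. We use neither planarity nor curvature.

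Several tools are borrowed. The geometric study of Fourier sets comes from \cite{BKS99} and \cite{GPS}. Selecting a scale by telescoping entropies is common in fractal geometry; see \cite{HS}. The inequality \eqref{eq:L1} is a form of Talagrand's isoperimetric inequality \cite{Tal93}, with a standard semigroup proof. The Appendix uses a local modification in the spirit of van den Berg and Kesten \cite{BK} and Marchand \cite{Mar}.

\section{Near-optimal paths and gaps}

We rescale so that $b-a=1$, and we take $n$ large. An edge is \emph{heavy} if its weight exceeds $b-\frac14$. A heavy edge is high, and lowering it decreases its weight by at least $\frac14$. Let $T'$ be the time obtained by adding $1$ to the weight of every heavy edge. Let $\mu$ and $\mu'$ be the time constants of $T$ and $T'$ on $\Z^d$ in the direction $e_1$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:strict}
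We have $\mu'>\mu$.
\end{lemma}

We use the following facts about passage times on $\Z^d$ with weights in a compact subset of $(0,\infty)$. They apply to $T'$ as well.
\begin{gather}
\P\big(|T(u,v)-\E T(u,v)|\geq t\big)\leq Ce^{-ct^2/|u-v|},\label{eq:conc}\\
\E T(u,v)\geq\mu|v_1-u_1|,\qquad \E T(0,me_1)\leq\mu m+C\sqrt m\log m\quad(m\ge2).\label{eq:mean}
\end{gather}
The first is due to Talagrand \cite{Tal95}. The lower bound in \eqref{eq:mean} follows from subadditivity and symmetry, and the upper bound is due to Alexander \cite{Ale}.

\begin{definition}
Let $D=\sqrt n\log^2n$. The event $\cR$ occurs if $f\leq\mu n+D$ and every self-avoiding walk with at most $2bn/a$ edges, from any level $x$ to any level $y$, satisfies
\[T\geq\mu(y-x)-D\quad\text{and}\quad T'\geq\mu'(y-x)-D.\]
The event $\cR^\circ$ is defined in the same way with $D/2$ in place of $D$. A path is \emph{near-optimal} if its excess is at most $2D$.
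\end{definition}

\begin{lemma}\label{lem:reg}
The complement of $\cR^\circ$ has probability smaller than any power of $n$. Changing at most $cD$ bits of an environment in $\cR^\circ$ gives an environment in $\cR$. On $\cR$, every near-optimal path has the following properties.
\begin{enumerate}
\item[(a)] After visiting a level $x$, it never goes below $x-CD$.
\item[(b)] If $|J|\geq D$, it has at most $C|J|$ edges between its first and last visits to $J$.
\item[(c)] If $J\subseteq[0,n]$ and $|J|\geq CD$, it has at least $c|J|$ heavy edges in $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Cut a walk into boundedly many pieces with at most $n/4$ edges. Each piece lies in a box on which the weights are independent. A union bound over the endpoints, with \eqref{eq:conc} and \eqref{eq:mean}, gives the lower bounds in $\cR^\circ$. For the upper bound on $f$, concatenate boundedly many geodesics between points of the axis at distance at most $an/(4b)$. In the model (C), do this in $\Z^d$ and keep a portion that crosses the cube. The second claim holds because a self-avoiding walk with at most $2bn/a$ edges uses boundedly many lifts of any edge of the torus.

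Consider a portion of a near-optimal path from level $x$ to level $y$. Applying the lower bound to the other two portions shows that its time is at most $\mu(y-x)+5D$. This gives (a) and (b). For a portion that crosses $J$ and stays inside it, the number of heavy edges is $T'-T\geq(\mu'-\mu)|J|-6D$. This gives (c).
\end{proof}

In estimates of polynomially bounded variables, we will discard the complement of $\cR^\circ$ without comment. Levels in $[n^{0.9},n-n^{0.9}]$, and their edges, are called \emph{interior}. By (a), a near-optimal path uses an interior edge at most once, even on the torus.

To break ties, fix positive, rationally independent numbers on the edges (of the lift, in the model (T)). Compare walks first by time and then by the sum of these numbers. Let $\gamma=\gamma(\omega)$ be the best path. Erasing a loop improves a walk, so every portion of $\gamma$ is the unique best walk between its endpoints.

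\begin{definition}
Let $f_J^{(2)}$ be the minimum of $T(\gamma_1)+T(\gamma_2)$ over pairs of paths with no common edge in $J$. The \emph{gap} of $J$ is
\[G_J=\min\{f_J^{(2)}-2f,\;D\}.\]
\end{definition}

The gap is non-negative and increasing in $J$. Since geodesics have at most $bn/a$ edges, there is an integer $C_0$ with the following property. If $\omega$ and $\omega'$ differ in one bit, then $|f(\omega)-f(\omega')|\le C_0$, and $\gamma(\omega')$ has excess at most $C_0$ in $\omega$.

\begin{lemma}\label{lem:flip}
Let $\omega'$ differ from $\omega\in\cR$ in the bit of $j$.
\begin{enumerate}
\item[(a)] If $j$ is interior, then $\partial_jf\leq1$, the path $\gamma(\omega')$ has excess at most $1$ in $\omega$, and $|\partial_jG_J|\leq2$ for every $J$.
\item[(b)] Suppose that $\gamma(\omega)$ and $\gamma(\omega')$ both visit $y$ and later $y'$. Call the portions between $y$ and $y'$ inner, and the remaining parts outer. If neither outer part uses $j$, then the outer parts coincide. The same holds for the inner portions.
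\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both geodesics are near-optimal in $\omega$, so each uses $j$ at most once. The same is true of the two paths attaining $f^{(2)}_J$ in either environment, whenever the gap there is less than $D$. The three claims follow by evaluating these paths in the other environment.

(b) Each outer part has the same time in both environments. If the two were different, one would be better, and substituting it for the other would improve $\gamma(\omega)$ or $\gamma(\omega')$. The inner portions are treated in the same way.
\end{proof}

A set $\Gamma(\omega)$ of edges is a \emph{certificate} for $\varphi$ if raising any edges outside $\Gamma(\omega)$ leaves $\varphi(\omega)$ unchanged. The path $\gamma$ is a certificate for $f$. A function of $f$ and of $m$ gaps has a certificate made of at most $2m+1$ near-optimal paths: take $\gamma$, and an optimal pair for each gap that is less than $D$. Write $\omega^A$ for $\omega$ with the edges of $A$ raised.

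\begin{lemma}\label{lem:count}
If the edges of $M$ are low in $\omega$ and $\partial_M\varphi(\omega)\neq0$, then they can be ordered as $j_1,\dots,j_k$ so that each $j_i$ belongs to $\Gamma(\omega^A)$ for some $A\subseteq\{j_1,\dots,j_{i-1}\}$.
\end{lemma}

\begin{proof}
Choose the edges one at a time. If we cannot continue after choosing $M'\subsetneq M$, then $\varphi(\omega^{A\cup A'})=\varphi(\omega^A)$ for all $A\subseteq M'$ and $A'\subseteq M\setminus M'$. Hence $\partial_M\varphi(\omega)=0$.
\end{proof}

We will often use the fact that a variable $X$ that does not depend on the bits of $M$ satisfies $\E X=p^{-|M|}\,\E[X;\text{ all edges of }M\text{ are low}]$.

\section{Lower bound on the gap}

\begin{proposition}\label{prop:gap}
There is $\eta>0$ such that, for large $n$, every interval $I_*$ of $\lceil n^{0.9}\rceil$ interior levels satisfies
\[\P\big(G_{I_*}\leq n^{\eta^2}\big)\leq n^{-\eta^2}.\]
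\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Take $\eps=\min\{\eta^2/3,1/20\}$. Cut $[0,n]$ into intervals of width $\lfloor n^{1-\eps}/3\rfloor$, ignoring the remainder. Each contains an interval $I_*$ as above. With probability at least $1-4n^{-2\eps}$, all their gaps exceed $2n^\eps$. Every slab of width $n^{1-\eps}$ contains one of these intervals, which proves the first claim. The second follows from Lemma \ref{lem:reg}(a) and (b).
\end{proof}

The rest of this section proves Proposition \ref{prop:gap} by contradiction. We will choose a large integer $K$, then a small $\eta\le\frac14$, and then a large $n$. The constants $c$ and $C$ do not depend on $K$ or $\eta$. The constants $C_K$ may depend on $K$ but not on $\eta$.

\subsection{Choice of scales}
Write $G_*=G_{I_*}$, and suppose that $\P(G_*\leq n^{\eta^2})>n^{-\eta^2}$. There are at least $c\eta\log n$ numbers $8^in^{\eta^2}$ below $n^\eta$. Along them, $\log\P(G_*\leq\cdot)$ increases by at most $\eta^2\log n$ in total. Hence there is $s\in[n^{\eta^2},n^\eta]$ with
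\begin{equation}\label{eq:isolated}
\delta:=\P(G_*\leq s)\geq n^{-\eta^2},\qquad \P(s<G_*\leq8s)\leq C\eta\delta.
\end{equation}
Let $\cA=\cR\cap\{G_*\leq4s\}$ and $\Q=\P(\,\cdot\mid\cA)$. Then $\delta/2\leq\P(\cA)\leq2\delta$.

We now choose intervals $B\subseteq I\subseteq I_*$ at random, independently of the environment. Averages over this choice are denoted by $\Av$.
\begin{itemize}
\item Choose $m$ uniformly among the integers with $n^{0.7}\leq2^m\leq n^{0.8}$, and $\xi$ uniformly in the left half of $I_*$. Let $I=[\xi,\xi+2^m)$. Divide $I$ into $2^{K+5}$ equal \emph{cells}.
\item Choose $t$ uniformly in $\{1,\dots,K\}$. Divide $I$ into $2^t$ equal intervals, and let $B$ be a uniformly chosen one.
\item Divide $B$ into eight intervals $B_i=[x_{i-1},x_i)$, $1\le i\le 8$, of width $L=2^{m-t-3}$.
\end{itemize}
Each $B_i$ consists of at least four cells, and cells are much wider than $D$.

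\begin{lemma}\label{lem:avg}
Let $F$ be defined on the subintervals of $I_*$ of width at least $n^{0.6}$, with $|F|\leq A\log n$. Let $J,J'$ be random subintervals of $I$ whose positions relative to $\xi$ are independent of $\xi$. Suppose that their widths are $2^{m-i}$ and $2^{m-i-i_0}$, where $i_0\geq1$ is fixed and $i$ depends only on $t$. Then
\[|\Av F(J)-\Av F(J')|\leq Ci_0A.\]
\end{lemma}

\begin{proof}
Moving the left endpoint of either interval to $\xi$ changes its law by $O(n^{-0.1})$ in total variation. After this change, the sum over $m$ telescopes to at most $2i_0$ terms. There are at least $c\log n$ values of $m$.
\end{proof}

Let $G=G_I$, and let $g$ be the smallest gap of a cell. Thus $g\leq G\leq G_*$. Define
\[\cP=\cR^\circ\cap\{G_*\leq2s\}\cap\{1+g\geq\tfrac34(1+G)\}.\]
Apply Lemma \ref{lem:avg} to $F(J)=\E_\Q\log(1+G_J)$, with $A=2\eta$, $J=I$, and $J'$ a uniformly chosen cell. Summing over the cells gives $\Av\E_\Q\log\frac{1+G}{1+g}\leq C_K\eta$. By Markov's inequality and \eqref{eq:isolated},
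\begin{equation}\label{eq:A1}
\Av\P(\{G_*\leq5s\}\setminus\cP)\leq C_K\eta\delta.
\end{equation}

\subsection{The margin and the label}
Let $d_\cR$ be the least number of bits that must be changed to leave $\cR$. Define the \emph{margin}
\[Z=\big(\min\{G-20,\;2g-20,\;4s-G_*,\;d_\cR\}\big)_+.\]
It depends on $I$ but not on $B$. If $Z>0$, then $\cA$ occurs and $g>10$. On $\cP$ we have $Z=(G-20)_+$. By Lemma \ref{lem:flip}(a), for $j\in I$ we have $|\partial_jZ|\leq4$ in every environment, and $\partial_jZ=0$ unless $G_*\leq5s$. Certificates and Lemma \ref{lem:reg}(b) give
\begin{equation}\label{eq:energyZ}
\sum_{j\in B}\E|\partial_jZ|\leq C_K\delta L.
\end{equation}
When $j$ is understood, we write $\varphi^a=\varphi\circ\sigma_j^a$ and $\varphi^b=\varphi\circ\sigma_j^b$.

Let $\pi_x$ be the pair formed by the starting vertex of $\gamma$ and its first vertex at level $x$. The \emph{label} is $\Lambda=(\pi_{x_0},\pi_{x_3})$. For each possible label $\alpha$, set $Z_\alpha=Z1_{\{\Lambda=\alpha\}}$. Let $\cF_y$ be generated by all the $a_j,b_j$ and by the bits of the edges with levels in $[-n^{0.8},y)$. Write $\cF=\cF_{x_4}$. The bits of $B_2$ are $\cF$-measurable, and those of $B_5$ are independent of $\cF$.

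\begin{lemma}\label{lem:label}
Let $j\in B_2\cup B_5$, and suppose that $Z^a>0$ or $Z^b>0$. Then $\Lambda^a=\Lambda^b$. If $j\in B_2$ and this common label is $\alpha$, then $\partial_jf=\tau_j(\alpha)$, where $\tau_j(\alpha)\ge0$ is an $\cF$-measurable variable.
\end{lemma}

\begin{proof}
In one of the two environments, $\cR$ occurs and $g>10$. By Lemma \ref{lem:flip}(a), $\gamma^a$ and $\gamma^b$ share an edge in every cell. Take common vertices two cells to the left and two cells to the right of $j$. By Lemmas \ref{lem:reg}(a) and \ref{lem:flip}(b), the outer parts coincide, and they contain the vertices that define the label.

For $j\in B_2$, the inner portions lie between the first visits $u$ and $v$ to the levels $x_0$ and $x_3$. Let $\tau_j(\alpha)$ be the derivative of the passage time from $u$ to $v$ through the edges with levels in $[-n^{0.8},x_4)$.
\end{proof}

Lowering an edge of the geodesic should increase the margin. We call $j\in I$ \emph{exceptional} if
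\[\partial_jf>0,\qquad Z^b>0,\qquad Z^a<Z^b+\partial_jf.\]

\begin{lemma}\label{lem:exc}
We have
\begin{equation}\label{eq:A2}
\Av\frac1L\sum_{j\in B_2}\P(j\text{ is exceptional})\leq(C2^{-K}+C_K\eta)\,\delta.
\end{equation}
\end{lemma}

\begin{proof}
The left side is at most $8\Av|I|^{-1}\sum_{j\in I}\P(j\text{ is exceptional})$. It suffices to count low exceptional edges. They lie on $\gamma$, and they exist only if $G_*\leq5s$. By \eqref{eq:A1} and Lemma \ref{lem:reg}(b), it is enough to show that on $\cP$ they occupy at most $200$ cells.

Let $\omega\in\cP$, and let $\gamma_1,\gamma_2$ attain $f^{(2)}_I$. If $j$ is low and exceptional, then $G^b>20$, so $G\geq18$, and therefore
\begin{equation}\label{eq:2g}
2g>G+4.
\end{equation}
Moreover, $G^b-20\geq Z^b>G-20-\partial_jf$. This means that
\begin{equation}\label{eq:star}
\partial_jf_I^{(2)}>\partial_jf.
\end{equation}
In particular, $j$ lies on $\gamma_1$ or on $\gamma_2$.

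Suppose that such edges occupy more than $200$ cells. Then six of them, $j_1,\dots,j_6$ from left to right, lie on the same path, say $\gamma_1$, and are at least ten cells away from each other and from the ends of $I$. Let $y_i$ be an endpoint of $j_i$. By Lemma \ref{lem:reg}(a), both $\gamma$ and $\gamma_1$ visit $y_1,\dots,y_6$ in this order.

As in Lemma \ref{lem:label}, raising $j_2$ changes $\gamma$ only within three cells of $j_2$. Let $\beta_1$ be the portion of the new geodesic from $y_1$ to $y_3$. Its time exceeds the old passage time from $y_1$ to $y_3$ by $\partial_{j_2}f$. Substitute $\beta_1$ for the corresponding portion of $\gamma_1$. With $j_2$ raised, the resulting walk and $\gamma_2$ have total time at most $f^{(2)}_I(\omega)+\partial_{j_2}f$. By \eqref{eq:star}, they share an edge in $I$. Hence $\gamma_2$ meets $\beta_1$ at some vertex $z_1$. In the same way, raising $j_5$ gives a portion $\beta_2$ from $y_4$ to $y_6$ that meets $\gamma_2$ at some vertex $z_2$.

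Let $\beta$ be $\gamma$ with both $\beta_1$ and $\beta_2$ substituted. Its excess in $\omega$ is at most $2$. Exchange the portions of $\gamma_1$ and $\beta$ between $y_3$ and $y_4$. Separately, exchange the portions of $\gamma_2$ and $\beta$ between $z_1$ and $z_2$. This produces four walks with total excess at most $G+4$. The two that follow $\gamma_1$ and $\gamma_2$ in the middle have no common edge in the fifth cell to the right of $j_3$. The other two have no common edge in the fifth cell to the right of $j_6$. After erasing loops we get $2g\leq G+4$, contrary to \eqref{eq:2g}.
\end{proof}

\subsection{Entropy of the label}
For a label $\alpha=(\alpha_0,\alpha_3)$, define
\[\bar\rho_\alpha=\P(\cA,\ \Lambda=\alpha\mid\cF),\qquad q_\alpha=\P(\cA,\ \pi_{x_0}=\alpha_0\mid\cF_{x_1}).\]
The variable $q_\alpha$ does not depend on the bits of $B_2\cup B_5$. It still predicts $\bar\rho_\alpha$ up to a bounded factor.

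\begin{lemma}\label{lem:entropy}
We have
\begin{equation}\label{eq:A3}
\Av\E_\Q\big|\log(\bar\rho_\Lambda/q_\Lambda)\big|\leq C.
\end{equation}
\end{lemma}

\begin{proof}
For $x<y$, let $r(x,y)$ be the value of $\P(\cA,\ \pi_x=\cdot\mid\cF_y)$ at $\pi_x$. Let $H(x,y)=-\E_\Q\log r(x,y)$. There are at most $Cn^{2d}$ values of $\pi_x$, so $\E_\Q[1/r(x,y)]\leq Cn^{2d}/\P(\cA)$. By Jensen's inequality, $0\leq H\leq C\log n$.

On $\cR$, the portion of $\gamma$ up to its first visit to $x_3$ is the best walk between its endpoints within the levels $[-n^{0.8},x_4)$. Hence $\pi_{x_3}$ and $\cF$ determine $\pi_{x_0}$. It follows that, on $\cA$,
\[\bar\rho_\Lambda=r(x_3,x_4)\leq r(x_0,x_4),\qquad q_\Lambda=r(x_0,x_1).\]
Conditioning on $\cF$ gives $\E_\Q[r(x_0,x_1)/r(x_0,x_4)]\leq1$. Thus the negative part of $\log\big(r(x_0,x_4)/r(x_0,x_1)\big)$ has mean at most $1$, and
\[\E_\Q\big|\log(\bar\rho_\Lambda/q_\Lambda)\big|\leq2+H(x_3,x_4)+H(x_0,x_1)-2H(x_0,x_4).\]
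Apply Lemma \ref{lem:avg} twice to $F([x,y))=H(x,y)$, with $i_0=2$.
\end{proof}

\subsection{The Fourier sets are evenly spread}
Define the complex random variable
\[h=\min\{s,(6s-G_*)_+\}\,e^{\mathrm if/s}.\]
It does not depend on $I$ or $B$. Write $\nu(S)=\E|\hat h(S)|^2$ and $\theta_J=|S\cap J|/|J|$.

\begin{lemma}\label{lem:spread}
With the convention $0/0=0$, let
\[\Xi=\sum_S\nu(S)\frac{(\theta_{B_2}-\theta_{B_5})^2}{\theta_{B_2}+\theta_{B_5}}.\]
Then
\begin{equation}\label{eq:A4}
\Av\Xi\leq C\eta\delta.
\end{equation}
\end{lemma}

\begin{proof}
Let $J\subseteq I_*$ with $|J|\geq n^{0.6}$. On $\cR$ and for $j\in J$, we have $|\partial_jh|\leq3$, and $\partial_jh=0$ unless $G_*\leq8s$. The function $h$ has a certificate made of three near-optimal paths. Lemmas \ref{lem:reg}(b) and \ref{lem:count} give
\[\sum_{j\in J}\E|\partial_jh|^2\leq C\delta|J|,\qquad\sum_{i,j\in J}\E|\partial_i\partial_jh|^2\leq C|J|^2.\]
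By \eqref{eq:parseval}, we have $\sum\nu\,\theta_J\leq C\delta$ and $\sum\nu\,\theta_J^2\leq C$. Also $\sum\nu\leq s^2$. Let $\phi(\theta)=\theta\log\theta$ and $F(J)=\sum_S\nu(S)\phi(\theta_J)$. For all $y,y'>0$,
\[\theta\log y-y\leq\phi(\theta)\leq\theta\log y'+\theta^2/y'.\]
Taking $y=\delta/s^2$ and $y'=1/\delta$ gives $|F|\leq C\eta\delta\log n$. By Lemma \ref{lem:avg},
\[\Av\Big(\frac18\sum_{i=1}^8F(B_i)-F(B)\Big)\leq C\eta\delta.\]
Finally, convexity and $\phi''(\theta)=1/\theta$ give
\[\sum_{i=1}^8\phi(\theta_{B_i})-8\phi(\theta_B)\geq\phi(\theta_{B_2})+\phi(\theta_{B_5})-2\phi\Big(\frac{\theta_{B_2}+\theta_{B_5}}2\Big)\geq\frac{(\theta_{B_2}-\theta_{B_5})^2}{4(\theta_{B_2}+\theta_{B_5})}.\qedhere\]
\end{proof}

\subsection{The test function}
For $y\geq0$, define
\[\rho_\alpha(y)=\P(Z_\alpha>y\mid\cF),\qquad\psi_\alpha(y)=\frac{\rho_\alpha(y)}{\rho_\alpha(y)+q_\alpha},\qquad\Phi=\int_0^Z\psi_\Lambda(y)\,dy.\]
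The function $\psi_\alpha$ is non-increasing, with values in $[0,1]$. Also $\rho_\alpha\leq\bar\rho_\alpha$ and $0\leq\Phi\leq4s$. By Lemma \ref{lem:label}, for $j\in B_2\cup B_5$ we have $\partial_j\Phi=U_j+V_j$, where
\[U_j=\int_{Z^a}^{Z^b}\psi^a_{\Lambda^a}(y)\,dy,\qquad V_j=\sum_\alpha\int_0^{Z^b_\alpha}\big(\psi^b_\alpha-\psi^a_\alpha\big)(y)\,dy.\]
The difference between the two slabs is that $V_j=0$ for $j\in B_5$. We pair these derivatives with
\[w_j=s\sin(\partial_jf/s)\in[\tfrac12\partial_jf,\;\partial_jf].\]

\begin{lemma}\label{lem:sym}
We have
\[\Big|\sum_{j\in B_2}\E[w_j\partial_j\Phi]-\sum_{j\in B_5}\E[w_j\partial_j\Phi]\Big|\leq C_KL\sqrt{\delta\,\Xi}.\]
\end{lemma}

\begin{proof}
We first bound the derivatives of $\Phi$. Clearly $|U_j|\leq|\partial_jZ|\le 4$. Let $j\in B_2$. Lemma \ref{lem:label} gives $\sum_\alpha|\partial_jZ_\alpha|=|\partial_jZ|\leq4$. Hence $\psi_\alpha^b(y+4)\leq\psi_\alpha^a(y)$ and $\psi_\alpha^a(y+4)\leq\psi_\alpha^b(y)$, which implies $|V_j|\leq4$. Next,
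\begin{equation}\label{eq:psi}
\rho_\alpha^b\,|\psi_\alpha^b-\psi_\alpha^a|=\frac{\rho_\alpha^bq_\alpha|\rho_\alpha^b-\rho_\alpha^a|}{(\rho_\alpha^b+q_\alpha)(\rho_\alpha^a+q_\alpha)}\leq|\rho_\alpha^b-\rho_\alpha^a|.
\end{equation}
Conditioning on $\cF$ and integrating over $y$ gives $\E|V_j|\leq\E|\partial_jZ|$. By \eqref{eq:energyZ}, the sum of $\E(\partial_j\Phi)^2$ over $B_2\cup B_5$ is at most $C_K\delta L$.

Let $\Psi=\Phi e^{\mathrm if/s}$. Since $|\partial_j\Psi|\leq|\partial_j\Phi|+4\,\partial_jf\,1_{\{Z^a>0\}}$, the same bound holds for the sum of $\E|\partial_j\Psi|^2$. If $\Phi^a$ or $\Phi^b$ is non-zero, then $|h^a|=|h^b|=s$. A direct computation therefore gives
\[\operatorname{Im}\big(\partial_jh\,\overline{\partial_j\Psi}\big)=w_j\,\partial_j\Phi.\]
By \eqref{eq:parseval} and the Cauchy--Schwarz inequality, the quantity in the lemma is at most
\begin{align*}
CL\sum_S|\theta_{B_2}-\theta_{B_5}|\,\E|\hat h(S)\hat\Psi(S)|
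&\leq CL\sqrt\Xi\,\Big(\sum_S(\theta_{B_2}+\theta_{B_5})\,\E|\hat\Psi(S)|^2\Big)^{1/2}\\
&\leq C_KL\sqrt{\delta\,\Xi}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:U}
We have
\begin{equation}\label{eq:A5}
\Av\frac1L\Big|\sum_{j\in B_2}\E[w_jU_j]-\sum_{j\in B_5}\E[w_jU_j]\Big|\leq\frac{C\delta}{\sqrt K}.
\end{equation}
\end{lemma}

\begin{proof}
Extend $\psi_\alpha$ by zero to negative arguments. For $j\in I$, let
\[\kappa_j(y)=1_{\{j\text{ low}\}}\,w_j\,\big(1_{\{y<\partial_jZ\}}-1_{\{y<0\}}\big).\]
For $j\in B_2\cup B_5$,
\[\E[w_jU_j]=\frac1p\,\E\int_{-4}^4\psi_\Lambda(Z+y)\,\kappa_j(y)\,dy.\]
The factor $\psi_\Lambda(Z+y)\in[0,1]$ is the same for all $j$. The number $\kappa_j(y)$ does not depend on $B$, and it vanishes unless $j\in\gamma$ and $G_*\leq5s$.

Fix $I$, $y$, and $\omega\in\cR$, and let $\bar\kappa_J=|J|^{-1}\sum_{j\in J}\kappa_j(y)$. Choose a uniform point of $I$. For $i\le K+3$, let $X_i$ be the value of $\bar\kappa$ on the dyadic subinterval of width $2^{m-i}$ containing that point. This is a martingale, bounded by $C$ because of Lemma \ref{lem:reg}(b). Its increments are orthogonal, so the mean of $(X_{t+3}-X_t)^2$, averaged over $t$, is at most $C/K$. Hence the average of $|\bar\kappa_{B_2}-\bar\kappa_{B_5}|$ over $t$ and $B$ is at most $C/\sqrt K$. Integrate over $y$ and over $\{G_*\leq5s\}$.
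\end{proof}

\subsection{The contradiction}
By Markov's inequality, there is a choice of $(I,B)$ for which \eqref{eq:A1}, \eqref{eq:A2}, \eqref{eq:A3}, \eqref{eq:A4}, and \eqref{eq:A5} all hold without $\Av$, with their right sides multiplied by $6$. We fix this choice.

\begin{lemma}\label{lem:nondeg}
If $\eta$ is small enough in terms of $K$, then
\[\E\big[\psi_\Lambda(0)-\psi_\Lambda(Z-\tfrac14);\;Z\geq\tfrac14\big]\geq c\delta.\]
\end{lemma}

\begin{proof}
Start from $\P$ restricted to $\cR^\circ\cap\{G_*\leq s\}$. Lower a uniformly chosen heavy edge of $\gamma$ in $B_5$, and repeat. Let $\omega'$ and $\omega''$ be the results after $81$ and $82$ steps.

A step preserves $\gamma$, the label, and the variables that generate $\cF$. It decreases $f$ by $b_j-a_j\geq\frac14$, and it decreases $f_I^{(2)}$ by at most the same amount, because an optimal pair uses $j$ at most once. Thus $G$ increases by at least $\frac14$, while $G_*$ increases by at most $2$. By Lemma \ref{lem:reg}, each step has at least $cL$ choices and can be undone in at most $CL$ ways. Hence the laws of $\omega'$ and $\omega''$ are bounded by $C\P$.

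By \eqref{eq:A1}, both environments lie in $\cP$ on a set of mass at least $\delta/4$. On this set,
\[0<Z(\omega')\leq Z(\omega'')-\tfrac14.\]
Restrict to this set and divide by $\P(\cA)$. We get a measure of mass at least $\frac18$ on pairs that have the same $(\Lambda,\cF)$, with both marginals bounded by $C\Q$. Let $\beta$ be the density of its $(\Lambda,\cF)$-marginal with respect to that of $\Q$. Let $z$ be a conditional median of $Z(\omega')$ given $(\Lambda,\cF)$. Then
\[\Q(0<Z\leq z\mid\Lambda,\cF)\geq c\beta,\qquad\Q(Z\geq z+\tfrac14\mid\Lambda,\cF)\geq c\beta.\]
Since $\Q(Z>y\mid\Lambda,\cF)=\rho_\Lambda(y)/\bar\rho_\Lambda$, the variable
\[Y=1_{\{Z\geq1/4\}}\,\frac{\rho_\Lambda(0)-\rho_\Lambda(Z-\frac14)}{\bar\rho_\Lambda}\in[0,1]\]
satisfies $\E_\Q Y\geq c\,\E_\Q\beta^2\geq c_1$ for a constant $c_1>0$. On $\{Z\geq\frac14\}$,
\[\psi_\Lambda(0)-\psi_\Lambda(Z-\tfrac14)\geq\frac{q_\Lambda\bar\rho_\Lambda}{(q_\Lambda+\bar\rho_\Lambda)^2}\,Y\geq\tfrac14e^{-|\log(\bar\rho_\Lambda/q_\Lambda)|}\,Y.\]
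By \eqref{eq:A3}, the exponent is bounded by a constant outside an event of $\Q$-probability $c_1/2$. The lemma follows, since $\P(\cA)\ge\delta/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
Fix $j\in B_2$. We compare $Z^a_\alpha$ with
\[\tilde Z_\alpha=\big(Z_\alpha^b+\tau_j(\alpha)\big)1_{\{Z^b_\alpha>0\}}.\]
Define $\tilde\rho_\alpha$ and $\tilde\psi_\alpha$ from $\tilde Z_\alpha$ as before. Since $\tau_j(\alpha)$ is $\cF$-measurable,
\[\tilde\psi_\alpha(y)=\psi^b_\alpha\big((y-\tau_j(\alpha))_+\big)\geq\psi^b_\alpha(y).\]
Write
\begin{equation}\label{eq:split}
-\E[w_jV_j]=\sum_\alpha\E\Big[w_j\int_0^{Z_\alpha^b}(\tilde\psi_\alpha-\psi_\alpha^b)\Big]-\sum_\alpha\E\Big[w_j\int_0^{Z_\alpha^b}(\tilde\psi_\alpha-\psi_\alpha^a)\Big].
\end{equation}

On $\{Z^b_\alpha>0\}$ we have $w_j\leq1_{\{\tau_j(\alpha)>0\}}$, by Lemmas \ref{lem:flip}(a) and \ref{lem:label}. Since $\rho^b_\alpha\leq\tilde\rho_\alpha$, the computation in \eqref{eq:psi} gives $\rho_\alpha^b(\tilde\psi_\alpha-\psi_\alpha^a)_+\leq(\tilde\rho_\alpha-\rho_\alpha^a)_+$. Conditioning on $\cF$ shows that the second sum in \eqref{eq:split} is at most
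\[\sum_\alpha\E\big[(\tilde Z_\alpha-Z^a_\alpha)_+;\ \tau_j(\alpha)>0\big]\leq5\,\P(j\text{ is exceptional}).\]

The integrands in the first sum are non-negative. Keep only the event that $j$ is a heavy edge of $\gamma$ and $Z\geq\frac14$. There $\omega=\sigma_j^b\omega$, $\tau_j(\Lambda)\geq\frac14$, and $w_j\geq\frac18$. The integral is at least
\[\int_0^Z\big(\psi_\Lambda((y-\tfrac14)_+)-\psi_\Lambda(y)\big)\,dy\geq\tfrac14\big(\psi_\Lambda(0)-\psi_\Lambda(Z-\tfrac14)\big).\]
When $Z>0$, the path $\gamma$ has at least $cL$ heavy edges in $B_2$. Summing over $j$ and using Lemma \ref{lem:nondeg} and \eqref{eq:A2}, we obtain
\[-\sum_{j\in B_2}\E[w_jV_j]\geq(c-C2^{-K}-C_K\eta)\,\delta L.\]
On the other hand, $V_j=0$ on $B_5$. Lemma \ref{lem:sym}, \eqref{eq:A4}, and \eqref{eq:A5} therefore give
\[\Big|\sum_{j\in B_2}\E[w_jV_j]\Big|\leq\big(C_K\sqrt\eta+CK^{-1/2}\big)\,\delta L.\]
These two bounds contradict each other if $K$ is large and $\eta$ is small in terms of $K$.
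\end{proof}

\section{Bounds on the derivatives}

From now on, $\eps$ is the constant of Theorem \ref{thm:unique} and $\ell=\lceil n^{1-\eps}\rceil$. Let $\mathcal U$ be the intersection of $\cR^\circ$ with the event of that theorem. Then $\P(\mathcal U^c)\leq2n^{-\eps}$.

\subsection{The upper bound}

\begin{proof}[Proof of \eqref{eq:upper}]
Let $\omega\in\mathcal U$. Let $i$ and $j$ be edges with levels in $[-CD,n+CD]$ that are at distance at least $20\ell$ modulo $n$. We claim that $\partial_i\partial_jf=0$ in every environment that differs from $\omega$ in at most $k$ bits.

One of the two edges, say $j$, has level in $[5\ell,n-5\ell]$. Let superscripts indicate the bits of $i$ and $j$. The geodesics $\gamma^{aa}$ and $\gamma^{bb}$ have bounded excess in $\omega$. Hence they share a vertex on each side of $j$, between $\ell$ and $2\ell$ levels away. Their inner portions avoid $i$, and their outer parts avoid $j$. Exchanging the inner portions gives $f^{ab}+f^{ba}\leq f^{aa}+f^{bb}$. The same argument for $\gamma^{ab}$ and $\gamma^{ba}$ gives the reverse inequality. This proves the claim.

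Now count the sets $M$ of $k$ low edges with $\partial_Mf\neq0$, using Lemma \ref{lem:count} with the certificate $\gamma$. There are always at most $C_kn^k$ of them. On $\mathcal U$, the claim and Lemma \ref{lem:reg}(b) leave at most $C_k\ell$ choices for each edge after the first. Therefore
\[\E N_k\leq C_k\big(n^k\,\P(\mathcal U^c)+n\ell^{k-1}\big)\leq C_kn^{k-\eps}.\qedhere\]
\end{proof}

\subsection{The lower bound}
In this subsection the weights are two-valued and the model is (T). Let $x=\lfloor n/2\rfloor$. Let $\Delta$ be the largest distance between two vertices of level $x$ that lie on paths of excess at most $C_0$.

\begin{lemma}\label{lem:diam}
We have $\E[\Delta;\ \Delta\geq D\log n]\geq c\sqrt n$.
\end{lemma}

\begin{proof}
Let $y$ be the first vertex of $\gamma$ at level $x$, and let $\lambda=\cos(2\pi y_2/n)$. Choose a vertex uniformly among those of level $x$ that lie on geodesics. By symmetry, it is uniformly distributed on that level. On $\mathcal U$ it is within $C\ell$ of $y$. Hence $\var(\lambda)\to\frac12$.

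Let $P_t$ be the operator that averages over resampling each bit with probability $t$. By \eqref{eq:parseval},
\[\var(\lambda)=p(1-p)\int_0^1\sum_j\E[\partial_j\lambda\;P_t\partial_j\lambda]\,dt.\]
Given $\omega$, the bits after resampling are independent and have variances at least $ct$. Bessel's inequality for this product measure gives $\sum_j(P_t\partial_j\lambda)^2\leq C/t$. The product $\partial_j\lambda\,P_t\partial_j\lambda$ does not depend on the bit of $j$. So we may restrict to low edges and apply the Cauchy--Schwarz inequality to get
\begin{equation}\label{eq:L1}
\var(\lambda)\leq C\,\E\Big[\Big(\sum_{j\text{ low}}(\partial_j\lambda)^2\Big)^{1/2}\Big]\leq\frac Cn\,\E\big[\Delta\sqrt N\big].
\end{equation}
Here $N$ is the number of low edges with $\partial_j\lambda\neq0$. These edges lie on $\gamma$, so $N\leq Cn$. On $\mathcal U$ they lie within $4\ell$ levels of $x$, by Lemma \ref{lem:flip}(b) applied to inner portions around the level $x$. Thus $\E N\leq Cn^{1-\eps}$. The event $\{\Delta<D\log n\}$ contributes only $O(n^{-\eps/2}\log^3n)$ to \eqref{eq:L1}, and the lemma follows.
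\end{proof}

\begin{proof}[Proof of \eqref{eq:lower}]
The second inequality holds because $|\partial_Mf|\leq2^kC_0$. We prove the first for $k=2$.

Let $r\geq\frac12D\log n$ be a power of $2$ not exceeding the diameter of the torus. Divide the level $x$ into boxes with sides of order $r$ and diameter at most $r/10$. Let $J=[x,x+c_2r)$. By Lemma \ref{lem:reg}(b), if $c_2$ is small, then the part of any near-optimal path inside $J$ has diameter at most $r/10$.

Let $\omega\in\cR^\circ$ with $r\leq\Delta<2r$. Choose boxes $Q_1,Q_2$ containing two vertices that attain $\Delta$. Let $\gamma_1$ and $\gamma_2$ be the best paths that visit $Q_1$ and $Q_2$. Their excesses are at most $C_0$. Put $m=C_0+1$.

First lower $m$ uniformly chosen heavy edges of $\gamma_1$ in $J$, one at a time. This decreases $f$, so the new geodesic uses one of them. It therefore has at least $cr$ heavy edges $i\in J$ within distance $r/5$ of $Q_1$. Each satisfies $\partial_if=1$.

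Next lower $2m+1$ uniformly chosen heavy edges of $\gamma_2$ in $J$, one at a time. Now $f\leq f(\omega)-m-2$. A near-optimal path through one of the edges $i$ uses no lowered edge of $\gamma_2$. Its time is at least $f(\omega)-m-1$, even if $i$ is lowered. Hence $\partial_if=0$ at the end. By the Cauchy--Schwarz inequality, at some step of this second stage the edge $j$ being lowered satisfies
\[\sum_{i:\;r/4\leq|i-j|\leq4r}(\partial_i\partial_jf)^2\geq cr.\]

Throughout the procedure, $\gamma_1$ and $\gamma_2$ remain the best paths visiting $Q_1$ and $Q_2$. So, for given boxes, each step has at least $cr$ choices and can be undone in at most $Cr$ ways. An edge $j$ is compatible with boundedly many pairs of boxes. Thus, when $\omega$ is sampled from $\P$, the probability that a given step lowers $j$ in a given environment $\omega'$ is at most $C\P(\omega')/r$. Consequently,
\[cr\,\P(\cR^\circ,\ r\leq\Delta<2r)\leq\frac Cr\sum_{j\in J}\ \sum_{i:\;r/4\leq|i-j|\leq4r}\|\partial_i\partial_jf\|_2^2.\]
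By translation invariance, we may replace $\frac Cr\sum_{j\in J}$ by $\frac Cn\sum_{j\in W}$. Summing over $r$ and using Lemma \ref{lem:diam} gives $\sum_{i,j}\|\partial_i\partial_jf\|_2^2\geq cn^{3/2}$.

For general $k$, let $m_k=\sum_S|S|^k\hat f(S)^2$. By \eqref{eq:parseval}, we have $m_1\leq Cn$ and $m_2\geq cn^{3/2}$. H\"older's inequality gives $m_k\geq m_2^{k-1}/m_1^{k-2}\geq c_kn^{(k+1)/2}$. Finally,
\[(p(1-p))^k\sum_{|M|=k}\|\partial_Mf\|_2^2=\sum_S\binom{|S|}k\hat f(S)^2\geq c_km_k-C_km_1.\qedhere\]
\end{proof}

\section{Small ball probabilities and influences}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
Let $\varphi$ be $f-x$ truncated to the interval $[-t-C_0,\,t+C_0]$. Then $\partial_j\varphi\,\partial_jf\geq0$ always. If $|f-x|\leq t$ and $j$ is a heavy edge of $\gamma$, this product is at least $\frac1{16}$. By Lemma \ref{lem:reg}(c), \eqref{eq:parseval}, and the Cauchy--Schwarz inequality,
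\begin{align*}
cn\,\P(\cR,\ |f-x|\leq t)&\leq\sum_S|S|\,\E[\hat\varphi(S)\hat f(S)]\\
&\leq Ct\Big(\sum_S|S|^2\,\E\hat f(S)^2\Big)^{1/2}\leq Ct\,(n+\E N_2)^{1/2}.
\end{align*}
By \eqref{eq:upper}, the right side is at most $Ctn^{1-\eps/2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mid}]
Let $r=n^\eps/(4b)$ and $|z|_1\leq r$. Extend a geodesic from $z$ to $z+ne_1$ to the endpoints $0$ and $ne_1$, and erase loops near the ends. This gives a path of excess at most $n^\eps$. On $\mathcal U$, it meets $\gamma$ in the slabs $[n/10,n/5]$ and $[4n/5,9n/10]$. Replacing its inner portion by that of $\gamma$ gives another geodesic from $z$ to $z+ne_1$. Hence, on $\mathcal U$, if $j+z$ lies on every geodesic from $z$ to $z+ne_1$, then $j+z\in\gamma$.

A geodesic has at most $Cr$ edges in a ball of radius $r$. Averaging over $z$ and using translation invariance gives
\[\P(j\text{ lies on every geodesic})\leq Cr^{1-d}+\P(\mathcal U^c)\leq Cn^{-\eps}.\]
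If $j$ is low and $\partial_jf\neq0$, then $j$ lies on every geodesic. So $\P(\partial_jf\neq0)$ is larger by a factor of at most $1/p$, as observed in \cite{MRS}.
\end{proof}

\appendix
\section{Strict inequality for the time constant}

\begin{proof}[Proof of Lemma \ref{lem:strict}]
We work on $\Z^d$ with the time $T'$. Let $\gamma_n$ be the best path from $0$ to $ne_1$, let $t_n$ be its time, and let $H_n$ be its number of heavy edges. Since $T(0,ne_1)\leq t_n-H_n$, it suffices to prove that $\E H_n\geq cn$ for infinitely many $n$. For $0\leq i<n$, let $X_i$ be the number of edges of $\gamma_n$ that join the levels $i$ and $i+1$.

\emph{Step 1. There is $c_0>0$ such that $a\,\E\sum_iX_i\leq(\mu'-c_0)n$ for large $n$.}
Call an edge costly if it is heavy or not parallel to $e_1$. Each costly edge of $\gamma_n$ contributes at least $\min\{a,1\}$ to $t_n-a\sum_iX_i$. Consider self-avoiding walks from $0$ with between $n$ and $Cn$ edges, of which at most $\theta n$ are marked and the rest are parallel to $e_1$. Their number is at most $e^{C\theta\log(1/\theta)n}$. For each, the probability that no unmarked edge is heavy is at most $e^{-cn}$. So, for small $\theta$, the path $\gamma_n$ has at least $\theta n$ costly edges with probability tending to $1$.

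\emph{Step 2. For every $\theta>0$ there is $N$ such that $\E\sum_iX_i1_{\{X_i>N\}}\leq\theta n$ for large $n$.}
The sum is at most $Cn$, so it suffices to show that it exceeds $\theta n/2$ with probability tending to $0$. Suppose that it does. For each $i$ with $X_i>N$, take the portion of $\gamma_n$ between its first and last visits to the level $i$. It contains all but one of the $X_i$ edges, so these portions cover at least $\theta n/4$ edges. Every finite family of intervals has a disjoint subfamily covering half of its union. We can therefore delete at most $Cn/N$ disjoint portions with at least $\theta n/8$ edges in total.

The remaining pieces lie in disjoint open slabs or half-spaces. Translate these regions orthogonally to $e_1$ so that the pieces join. This gives a walk from $0$ to the level $n$ with time at most $t_n-a\theta n/8$. With probability tending to $1$, we have $t_n\le(\mu'+a\theta/16)n$. For fixed levels and translations, the new weights are i.i.d. By \eqref{eq:conc} and \eqref{eq:mean}, they admit such a walk of time at most $(\mu'-a\theta/16)n$ with probability at most $e^{-c_\theta n}$. There are at most $e^{Cn(\log N)/N}$ choices of levels and translations. Take $N$ large.

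\emph{Step 3.} Fix a large integer $m$. There are infinitely many $n$ with $\E t_{n+m}-\E t_n\geq\mu'm-1$. Take such an $n$ and a level $i$. Translate by $me_1$ the weights of all edges with an endpoint above the level $i$, and fill the gap with new independent weights. The result is i.i.d. Let $t^{(i)}$ be its passage time from $0$ to $(n+m)e_1$.

The path $\gamma_n$ extends across the gap through $X_i$ straight \emph{channels} of $m$ new edges each. Hence
\[Y_i:=t^{(i)}-t_n-X_i(ma+b+2)\leq m(b+1)X_i.\]
By Step 1, if $m$ is large, then
\[\frac1n\sum_i\E Y_i\geq\mu'm-1-(\mu'-c_0)\Big(m+\frac{b+2}a\Big)\geq2.\]
Step 2 with $\theta=1/(m(b+1))$ now gives $\sum_i\P(Y_i>0,\ X_i\leq N)\geq cn$.

Resample the edges that touch interior vertices of the channels. They are new edges, selected using only the old weights, so the result is again i.i.d. Suppose that $Y_i>0$ and $X_i\leq N$. With conditional probability bounded below, every resampled edge outside the channels is heavy, and every channel has one heavy edge and $m-1$ edges of weight at most $a+1/m$. In that case the extended path has time less than $t^{(i)}$. Every geodesic must then use a resampled edge, and so it visits an interior vertex of a channel. It either traverses that whole channel or uses a resampled edge outside the channels. In both cases it uses a heavy edge with level in $[i,i+m]$.

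Summing over $i$ gives $(m+1)\,\E H_{n+m}\geq cn$.
\end{proof}

\end{document}
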